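\documentclass[pra,aps,eqsecnum,nofootinbib,notitlepage]{revtex4-1}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,braket}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{fact}[thm]{Fact}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\vA}{\bm{A}}
\newcommand{\vD}{\bm{D}}
\newcommand{\vF}{\bm{F}}
\newcommand{\vG}{\bm{G}}
\newcommand{\vH}{\bm{H}}
\newcommand{\vI}{\bm{I}}
\newcommand{\vK}{\bm{K}}
\newcommand{\vO}{\bm{O}}
\newcommand{\vS}{\bm{S}}
\newcommand{\vU}{\bm{U}}
\newcommand{\vV}{\bm{V}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\btr}{\overline{\mathrm{Tr}}}
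\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\pnorm}[1]{\left\Vert #1\right\Vert_{\bar p}}
\newcommand{\qnorm}[1]{\left\Vert #1\right\Vert_{\bar q}}
\newcommand{\Hglob}{\norm{\vH}_{(global),2}}
\newcommand{\Hloc}{\norm{\vH}_{(local),2}}

\begin{document}
\title{A Short Proof of the Average-case Speedup for Product Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Product formulas simulate a quantum system by multiplying exponentials of the individual Hamiltonian terms. Chen and Brand\~ao showed that, for $k$-local Hamiltonians on qubits, the error in the normalized Schatten $p$-norms ($2\le p<\infty$) is controlled by sums of squares of the interaction strengths. For highly connected systems, typical inputs therefore need fewer gates than the worst-case bounds demand. We give a short, self-contained proof of their theorem for the Lie-Trotter formula and for Suzuki formulas of any fixed order $\ell$, with the same dependence on $p$, the time, the precision, and the Hamiltonian. The proof expands the product formula only to the fixed order $3\ell+2$. It controls the remainder by repeatedly cutting the circuit in half, as in the sewing lemma of rough path theory. One crude commutator estimate then suffices, and the resulting bound holds for every step size, with no side condition on the 1-norms of the Hamiltonian. The constants depend only on $k$ and $\ell$ and are not optimized.
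\end{abstract}
\maketitle
{\hypersetup{hidelinks}\tableofcontents}

\section{Introduction}

Simulating the evolution $\e^{\ri\vH t}$ of a many-body system is one of the basic tasks proposed for quantum computers~\cite{lloyd}. \textit{Product formulas} do this by splitting the Hamiltonian $\vH=\sum_{\gamma=1}^{\Gamma}\vH_\gamma$ into few-body terms and applying their exponentials in turn, in many short steps~\cite{lloyd,suzuki}. The number of steps, and hence of gates, is set by the \textit{Trotter error}.

For the worst input state, Childs, Su, Tran, Wiebe, and Zhu~\cite{CSTWZ} bounded this error by nested commutators. For $k$-local Hamiltonians and high-order formulas, their gate count involves the total strength $\norm{\vH}_{(local),1}$ of the terms that touch one site. Chen and Brand\~ao~\cite{CB} showed that for typical inputs this sum can be replaced by the root of a sum of squares:
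\begin{align*}
 G\approx\Gamma\norm{\vH}_{(local),1}t\quad\text{(worst inputs)},\qquad
 G\approx\Gamma\Hloc t\quad\text{(typical inputs)}.
\end{align*}

Their proof, the only one we know of, is long mainly because the bounds on the Taylor series of the error diverge. The series is cut off at an order that grows as the step shrinks, so the commutator estimates must track their dependence on that order. The remainder needs a second commutator estimate, which brings back the 1-norms of $\vH$. The cutoff is then tuned so that these 1-norms enter only logarithmically.

Here we show that a \textit{fixed} cutoff is enough. The reason can be seen by splitting a vector of unit length into $N$ orthogonal pieces of equal length:
\begin{align*}
 N\cdot N^{-1/2}=\sqrt N\quad\text{(sum of lengths)},\qquad
 N\cdot N^{-3/2}=1/\sqrt N\quad\text{(sum of cubed lengths)}.
\end{align*}
Estimating the remainder one exponential at a time produces the first kind of sum. We instead bisect the circuit repeatedly and pay for each cut the \textit{cube} of the 2-norm of the block being cut. These costs form a geometric series, and no 1-norm of $\vH$ appears.

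The tools have earlier sources. The representation of the error by a generator is from~\cite{CSTWZ}. Combining Hypercontractivity with a Cauchy-Schwarz estimate over supports is the idea of~\cite{CB}; our Lemma~\ref{lem:comm} is a cruder form of their estimate, proved here from scratch. Related 2-norm bounds for a single commutator appear in~\cite{JLLZ}. The bisection is the sewing argument that goes back to Young~\cite{young} and Lyons~\cite{lyons}, in the non-commutative form of Feyel, de La Pradelle, and Mokobodzki~\cite{FPM}. Sewing has been used to derive Lie-Trotter limit formulas~\cite{FPM,GHN}, and applying it to flows of truncated Lie series is standard for rough differential equations~\cite{bailleul,BGLY}. In quantum simulation, Mizuta~\cite{mizuta} compares a product formula in operator norm with a Baker-Campbell-Hausdorff series truncated at logarithmic order. Zhao, Zhou, Shaw, Li, and Childs~\cite{ZZSLC} treat random inputs at $p=2$; their bound for general order adds the norms of the nested commutators linearly, so it does not imply the theorem below. Our contribution is the observation that sewing along the circuit, with the squared global 2-norm as the measure of length, reduces the theorem of~\cite{CB} to commutators of bounded depth.

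Section~\ref{sec:results} states the theorem, and Section~\ref{sec:ingredients} describes the ideas. The complete proof occupies Sections~\ref{sec:prelim} and~\ref{sec:main}.

\subsection{Summary of Results}\label{sec:results}

Let $\vH=\sum_{\gamma=1}^\Gamma\vH_\gamma$ act on $n$ qubits. We call it \textit{$k$-local} if each $\vH_\gamma$ is a real linear combination of Pauli strings of weight at most $k$. The Lie-Trotter and Suzuki formulas are
\begin{gather*}
 \vS_1(\tau):=\e^{\ri\tau\vH_\Gamma}\cdots\e^{\ri\tau\vH_1},\qquad
 \vS_2(\tau):=\e^{\ri\tau\vH_1/2}\cdots\e^{\ri\tau\vH_\Gamma/2}\,\e^{\ri\tau\vH_\Gamma/2}\cdots\e^{\ri\tau\vH_1/2},\\
 \vS_\ell(\tau):=\vS_{\ell-2}(u_\ell\tau)^2\,\vS_{\ell-2}((1-4u_\ell)\tau)\,\vS_{\ell-2}(u_\ell\tau)^2,\qquad u_\ell:=\frac{1}{4-4^{1/(\ell-1)}},\quad \ell=4,6,\dots.
\end{gather*}
The ordering of the terms is arbitrary. Each term occurs $\Upsilon$ times in $\vS_\ell$, where $\Upsilon=1$ for $\ell=1$ and $\Upsilon=2\cdot5^{\ell/2-1}$ for even $\ell$. Thus $r$ steps use $G=r\Upsilon\Gamma$ exponentials, which we count as gates.

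Errors are measured in the normalized Schatten norm $\pnorm{\vO}:=\norm{\vO}_p/\norm{\vI}_p$, and $\norm{\vO}$ is the operator norm. For a set $S$ of sites, let $[\vO]_S$ be the part of the Pauli expansion of $\vO$ made of strings with support exactly $S$. Define
\begin{align}
 b_S:=\sum_\gamma\norm{[\vH_\gamma]_S},\qquad
 \Hglob:=\sqrt{\sum_S b_S^2},\qquad
 \Hloc:=\max_i\sqrt{\sum_{S\ni i}b_S^2}.
\end{align}
When the strings in each term share one support, $b_S$ is the sum of $\norm{\vH_\gamma}$ over the terms with support $S$, and these are the quantities of~\cite{CB}. The following is the main theorem of that paper~\cite[Theorems I.1 and III.1]{CB}.

\begin{thm}[Average-case Trotter error]\label{thm:main}
Let $k\ge1$, and let $\ell$ be $1$ or a positive even integer. There is a constant $c$, depending only on $k$ and $\ell$, such that for every $k$-local Hamiltonian on qubits, every real $p\ge2$, every $t\ge0$, and every integer $r\ge1$,
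\begin{align}
 \pnorm{\e^{\ri\vH t}-\vS_\ell(t/r)^r}\le c\,p^{k/2}\Hglob t\left(\frac{p^{(k-1)/2}\Hloc t}{r}\right)^{\ell}.\label{eq:main}
\end{align}
In particular, the error is at most $\epsilon$ once the circuit has at least one step and its gate count is
\begin{align}
 G=\Omega\left(\left(\frac{p^{k/2}\Hglob t}{\epsilon}\right)^{1/\ell}\Gamma\,p^{(k-1)/2}\Hloc t\right),\label{eq:gates}
\end{align}
with implied constant $\Upsilon c^{1/\ell}$.
\end{thm}

As in~\cite{CB}, a moment bound gives a statement about typical inputs.

\begin{cor}\label{cor:typical}
In the setting of Theorem~\ref{thm:main}, let $\ket\psi$ be a random unit vector with $\BE\ket\psi\!\bra\psi=\vI/\tr[\vI]$, and let $0<\delta<1$. The gate count~\eqref{eq:gates}, with $p=\max(2,\ln(1/\delta))$ and with $\epsilon/\e$ in place of $\epsilon$, gives
\begin{align*}
 \Pr\left(\norm{(\e^{\ri\vH t}-\vS_\ell(t/r)^r)\ket\psi}_{\ell_2}\ge\epsilon\right)\le\delta.
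\end{align*}
\end{cor}

The derivation in~\cite[Section III\,E]{CB} also places a second requirement on $r$. It contains a power of a logarithm of the 1-norms of $\vH$ and is dropped there as subleading. The bound~\eqref{eq:main} shows that no such requirement is needed. Table~\ref{table} compares the two proofs.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
\hline
Step & Ref.~\cite{CB} & This paper\\\hline
Hypercontractivity & uniform smoothness of Schatten classes & expansion of an even moment\\
Cutoff order & tuned to the step size & $3\ell+2$\\
Nested commutators & split by overlap size, growth in the order tracked & one estimate, no cases\\
Remainder & second commutator lemma, with 1-norms & the same estimate and bisection\\
Conclusion & two constraints and a transcendental equation & $\min(2,\theta+\theta^3)\le2\theta$\\\hline
\end{tabular}
\caption{The steps of the original proof and their replacements.}\label{table}
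\end{table}

\subsection{Proof ingredients}\label{sec:ingredients}

\subsubsection{A unitary truncation}
Consider one step, of duration $\tau=t/r$. Up to constants, its global and local strengths are at most $X=p^{k/2}\Hglob\tau$ and $x=p^{(k-1)/2}\Hloc\tau$. The goal is an error of order $\theta:=Xx^\ell$. The $m$-th Taylor coefficient of the generator of the product formula is a sum of nested commutators and has norm $\CO(Xx^{m-1})$. We keep the first $g$ coefficients and let $\vV$ be the evolution that they generate. Orders $2$ through $\ell$ vanish, so $\vV$ is within $\CO(\theta)$ of $\e^{\ri\vH\tau}$ when $x\le1$. Since $\vV$ is exactly unitary, errors add under multiplication even when $X$ is large.

\subsubsection{Bisection}
Every block $B$ of consecutive exponentials has its own truncation $\vV_B$ and its own strengths $x_B\le X_B$. Cutting $B$ in two changes $\vV_B$ by $\CO(X_Bx_B^{g})$, which is at most $\CO(X_B^3x^{g-2})$. Halving $X_B^2$ at every cut, we reach single exponentials, where truncation does nothing, at a total cost of $\CO(X^3x^{g-2})$. For $g=3\ell+2$ this is $\CO(\theta^3)$. That suffices, because two unitaries are never more than $2$ apart and so only the case $\theta\le1$ matters.

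\subsection{Discussion}
The proof takes from the literature only the order condition for Suzuki formulas and textbook properties of Schatten norms. Its brevity has a price: the constant $c$ grows quickly with $k$ and $\ell$, and we do not offer it for numerical resource estimates. Ref.~\cite{CB} also has separate results on Fermions, fixed particle number, random Hamiltonians, and optimality, which we do not reprove. It would be interesting to know how far bisection simplifies those upper bounds as well.

\section{Preliminary: $p$-Norms and Hypercontractivity}\label{sec:prelim}

Write $\btr:=\tr/\tr[\vI]$. The norms $\pnorm{\cdot}$ are unchanged by multiplication with unitaries, and $\pnorm\vO\le\qnorm\vO\le\norm\vO$ for $p\le q$. For a positive integer $q$, H\"older's inequality states that $|\btr[\vO_1\cdots\vO_q]|\le\prod_j\qnorm{\vO_j}$.

Let $E_i$ average an operator over conjugation by the four Pauli matrices on site $i$. This map deletes the strings that act on $i$, and it does not increase the operator norm. Hence
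\begin{align}
 [\vO]_S=\prod_{i\in S}(1-E_i)\prod_{i\notin S}E_i\,[\vO]\qquad\text{and}\qquad\norm{[\vO]_S}\le2^{|S|}\norm\vO.\label{eq:component}
\end{align}
The next inequality is known with better constants~\cite{MO,RX,CB}. For our purposes the usual moment proof of Bonami's lemma~\cite[Chapter 9]{odonnell} can be adapted directly.

\begin{prop}[Hypercontractivity]\label{prop:hyper}
Let $\vO$ be Hermitian or anti-Hermitian, with $[\vO]_S=0$ whenever $|S|>w$. For real $p\ge2$,
\begin{align}
 \pnorm\vO^2\le(6p)^w\sum_S\norm{[\vO]_S}^2.
\end{align}
\end{prop}
\begin{proof}
We may take $\vO$ Hermitian. Choose an even integer $q\in[p,2p]$. For a site $i$, write $\vO=\vO_0+\vO_1$ with $\vO_0=E_i[\vO]$, and set $a=\qnorm{\vO_0}$ and $b=\qnorm{\vO_1}$. Then
\begin{align}
 \qnorm\vO^q=\btr[(\vO_0+\vO_1)^q]\le(a+b)^q-qa^{q-1}b\le(a^2+3qb^2)^{q/2}.
\end{align}
For the first inequality, expand the power. The words with exactly one $\vO_1$ have trace zero, because $\vO_0^{q-1}$ is trivial on site $i$ and no string of $\vO_1$ is. H\"older's inequality bounds the other words. For the second inequality, if $a\le qb$ then already $(a+b)^2\le a^2+3qb^2$. Otherwise rescale to $a=1$, so that $qb<1$ and
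\begin{align*}
 (1+b)^q-qb\le\e^{qb}-qb\le1+q^2b^2\le(1+3qb^2)^{q/2}.
\end{align*}
Thus $\qnorm\vO^2\le\qnorm{E_i[\vO]}^2+3q\qnorm{(1-E_i)[\vO]}^2$ for every Hermitian $\vO$. Applying this at the sites $1,\dots,n$ in turn gives $\qnorm\vO^2\le\sum_S(3q)^{|S|}\qnorm{[\vO]_S}^2$, which implies the claim.
\end{proof}

\section{$k$-Local Hamiltonians}\label{sec:main}

Theorem~\ref{thm:main} will follow from the corresponding bound for one step.

\begin{thm}[One step]\label{thm:step}
Under the assumptions of Theorem~\ref{thm:main}, for every $\tau\ge0$,
\begin{align}
 \pnorm{\e^{\ri\vH\tau}-\vS_\ell(\tau)}\le c\left(p^{k/2}\Hglob\tau\right)\left(p^{(k-1)/2}\Hloc\tau\right)^\ell.
\end{align}
\end{thm}

After an example, Section~\ref{sec:outline} sets up the notation. Section~\ref{sec:fixed} bounds each Taylor coefficient, Section~\ref{sec:remainder} bounds the remainder, and Section~\ref{sec:proof} combines the two.

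\subsection{An illustrative example}
Couple a central qubit to $N$ others, where $N$ is a power of two:
\begin{align*}
 \vH=\frac1{\sqrt N}\sum_{i=1}^N\bm\sigma_0^{\alpha_i}\bm\sigma_i^z,\qquad\alpha_i\in\{x,y,z\}.
\end{align*}
Here $\Hglob=\Hloc=1$, so the theorem asserts an error bound independent of $N$. A remainder estimate proportional to $\sum_\gamma\norm{\vH_\gamma}=\sqrt N$ cannot give this at any fixed order. Now halve the list of terms $d$ times. This produces $2^d$ blocks, each of global 2-norm $2^{-d/2}$, and the cubes of these norms add up to $2^{-d/2}$. The sum over all depths $d$ is less than $4$, whatever $N$ is.

\subsection{Setup and Outline}\label{sec:outline}
Write one step as
\begin{align*}
 \vS_\ell(\tau)=\e^{\vA_J}\cdots\e^{\vA_1},\qquad\vA_j=\ri a_j\tau\vH_{\gamma(j)},\qquad\CL_j[\vO]:=[\vA_j,\vO].
\end{align*}
The $a_j$ are real with $|a_j|\le1$, and each $\gamma$ occurs $\Upsilon$ times. A \textit{block} is a possibly empty interval $B\subset\{1,\dots,J\}$. Its global and local strengths are
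\begin{align}
 X_B:=p^{k/2}\sqrt{\sum_Sh_B(S)^2},\qquad x_B:=p^{(k-1)/2}\max_i\sqrt{\sum_{S\ni i}h_B(S)^2},\qquad\text{where}\quad h_B(S):=\sum_{j\in B}\norm{[\vA_j]_S}.
\end{align}
We omit the subscript for the full block $\{1,\dots,J\}$. Since $h(S)\le\Upsilon\tau b_S$,
\begin{align}
 X\le\Upsilon p^{k/2}\Hglob\tau\qquad\text{and}\qquad x\le\Upsilon p^{(k-1)/2}\Hloc\tau.\label{eq:strengths}
\end{align}
Since $h_B$ is nonnegative and additive in $B$,
\begin{align}
 x_B\le\min(x,X_B),\qquad\text{and}\qquad X_{B_1}^2+X_{B_2}^2\le X_B^2\quad\text{for disjoint }B_1,B_2\subset B.\label{eq:control}
\end{align}

Let $\CC_m(B)$ be the convex set of anti-Hermitian operators of the form
\begin{align}
 \sum_{j_1,\dots,j_m\in B}\beta_{j_1\cdots j_m}\,\CL_{j_m}\cdots\CL_{j_2}[\vA_{j_1}],\qquad\beta_{j_1\cdots j_m}\in[-1,1].
\end{align}
These sets are closed under commutators, up to a constant:
\begin{align}
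 [\CC_a(B),\CC_b(B)]\subset2^{a-1}\,\CC_{a+b}(B).\label{eq:closure}
\end{align}
Indeed, by the Jacobi identity, taking the commutator with $\CL_{j_a}\cdots\CL_{j_2}[\vA_{j_1}]$ is a signed sum of $2^{a-1}$ reorderings of the product $\CL_{j_a}\cdots\CL_{j_1}$. The signs and reorderings do not depend on the values of the indices, so each reordering contributes one element of $\CC_{a+b}(B)$.

The \textit{generator} of a smooth path of unitaries $\vU(z)$ is $\vU'(z)\vU(z)^\dagger$. Paths are compared through their generators.

\begin{fact}[Duhamel's inequality]\label{fact:duhamel}
If $\vU$ and $\vV$ have generators $\vG$ and $\vK$, and $\vU(0)=\vV(0)=\vI$, then for $z\ge0$
\begin{align*}
 \pnorm{\vU(z)-\vV(z)}\le\int_0^z\pnorm{\vG(y)-\vK(y)}dy.
\end{align*}
\end{fact}
\begin{proof}
Integrate $(\vV^\dagger\vU)'=\vV^\dagger(\vG-\vK)\vU$ and use unitary invariance.
\end{proof}

For $B=\{u,\dots,v\}$, the path $\vU_B(z):=\e^{z\vA_v}\cdots\e^{z\vA_u}$ has generator
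\begin{align}
 \vG_B(z)=\sum_{j\in B}\e^{z\CL_v}\cdots\e^{z\CL_{j+1}}[\vA_j]=\sum_{m\ge1}z^{m-1}\vG_{B,m},\qquad\vG_{B,m}\in\CC_m(B).
\end{align}
The membership holds because each tuple $j_1<j_2\le\dots\le j_m$ occurs once, with the reciprocal of a product of factorials as its coefficient. Fix
\begin{align*}
 g:=3\ell+2,
\end{align*}
and define the \textit{truncated evolution} $\vV_B(z)$ by
\begin{align}
 \vV_B'=\vK_B\vV_B,\qquad\vV_B(0)=\vI,\qquad\vK_B(z):=\sum_{m=1}^gz^{m-1}\vG_{B,m}.
\end{align}
It is unitary because $\vK_B$ is anti-Hermitian. We will show that $\vV(1)$ is close both to $\vU(1)=\vS_\ell(\tau)$ and to $\e^{\ri\vH\tau}$.

Below, $\lesssim$ hides a factor that depends only on $k$ and $\ell$. The symbol $\CO(z^m)$ refers to $z\to0$ with everything else fixed, and serves only to identify Taylor coefficients.

\subsection{Bounds at a Fixed Order}\label{sec:fixed}
Locality is used only in the following lemma.

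\begin{lem}[Sums of nested commutators]\label{lem:comm}
Every $\vO\in\CC_m(B)$ satisfies $\pnorm\vO\le c_{k,m}X_Bx_B^{m-1}$, where $c_{k,m}$ depends only on $k$ and $m$.
\end{lem}
\begin{proof}
Put $\lambda^2:=\max_i\sum_{S\ni i}h_B(S)^2$ and
\begin{align*}
 f_m(R):=\sum_{j_1,\dots,j_m\in B}\norm{\big[\CL_{j_m}\cdots\CL_{j_2}[\vA_{j_1}]\big]_R},
\end{align*}
so that $f_1=h_B$ and $\norm{[\vO]_R}\le f_m(R)$.

Suppose two Pauli strings with supports $S$ and $T$ do not commute. Their commutator is a multiple of their product. Its support $R\subset S\cup T$ contains every site that lies in just one of $S$ and $T$, and at least one site that lies in both. Consequently $|R|\le|S|+|T|-1$, and by induction $f_m$ vanishes on sets of more than $w_m:=m(k-1)+1$ sites. Moreover, the sets $S':=S\cap R$ and $T':=T\cap R$ intersect and have union $R$, and the lost sites $Q:=S\setminus R=T\setminus R$ are the same for $S$ and $T$.

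Set $w=w_{m+1}$. We decompose both arguments of the outermost commutator by support and use~\eqref{eq:component} to get
\begin{align}
 f_{m+1}(R)\le2^{w+1}\sum_{\substack{S'\cup T'=R\\S'\cap T'\ne\emptyset}}\ \sum_{Q:\,Q\cap R=\emptyset}h_B(S'\cup Q)\,f_m(T'\cup Q).
\end{align}
Squaring and summing over $|R|\le w$ gives
\begin{align}
 \sum_Rf_{m+1}(R)^2
 &\le4\cdot12^w\sum_{S'\cap T'\ne\emptyset}\Big(\sum_{S\supset S'}h_B(S)^2\Big)\Big(\sum_{T\supset T'}f_m(T)^2\Big)\notag\\
 &\le4\cdot48^w\sum_{S\cap T\ne\emptyset}h_B(S)^2f_m(T)^2
 \ \le\ 4\cdot48^w\,w\,\lambda^2\sum_Tf_m(T)^2.\label{eq:recursion}
\end{align}
The first inequality applies Cauchy-Schwarz to the at most $3^w$ pairs $(S',T')$ with union $R$, and then to the sum over $Q$. The second holds because a contributing pair $(S,T)$ has at most $4^w$ pairs of subsets. The third sums over a site of $T$ that $S$ must contain.

Iterating~\eqref{eq:recursion} and applying Proposition~\ref{prop:hyper}, we obtain
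\begin{align*}
 \pnorm\vO\le c_{k,m}\,p^{w_m/2}\lambda^{m-1}\sqrt{\sum_Sh_B(S)^2}=c_{k,m}X_Bx_B^{m-1},
\end{align*}
since $w_m=k+(m-1)(k-1)$.
\end{proof}

\subsection{Bounds on the Remainder}\label{sec:remainder}
The exact products multiply when adjacent blocks are joined. The key lemma says that their truncations nearly do.

\begin{lem}[One cut]\label{lem:cut}
Suppose $x\le1$. Cut a block $B$ into an initial block $B_1$ and a final block $B_2$. Then
\begin{align}
 \pnorm{\vV_B(1)-\vV_{B_2}(1)\vV_{B_1}(1)}\le\kappa X_B^3x^{g-2},
\end{align}
where $\kappa$ depends only on $k$ and $\ell$.
\end{lem}

We first use the lemma to bound the remainder, and then prove it.

\begin{prop}[Bisection]\label{prop:sew}
If $x\le1$, every block satisfies $\pnorm{\vU_B(1)-\vV_B(1)}\le7\kappa X_B^3x^{g-2}$.
\end{prop}
\begin{proof}
We induct on $|B|$. If $|B|\le1$, then $\vG_B$ is constant and $\vU_B=\vV_B$. Otherwise write $B=B_-\cup\{j\}\cup B_+$ in increasing order, where $j$ is the first index with $X^2_{B_-\cup\{j\}}\ge X_B^2/2$. The choice of $j$ gives $X_{B_-}^2\le X_B^2/2$, and~\eqref{eq:control} gives $X_{B_+}^2\le X_B^2/2$. At $z=1$ we have $\vU_B=\vU_{B_+}\e^{\vA_j}\vU_{B_-}$ and $\vV_{\{j\}}=\e^{\vA_j}$, so
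\begin{align*}
 \pnorm{\vU_B-\vV_B}&\le\pnorm{\vU_{B_+}-\vV_{B_+}}+\pnorm{\vU_{B_-}-\vV_{B_-}}+\pnorm{\vV_{B_+}\vV_{\{j\}}\vV_{B_-}-\vV_B}\\
 &\le\left(2\cdot7\cdot2^{-3/2}+2\right)\kappa X_B^3x^{g-2}\le7\kappa X_B^3x^{g-2}.
\end{align*}
The first line uses unitary invariance. The second uses the induction hypothesis on the shorter blocks $B_\pm$, and Lemma~\ref{lem:cut} for the cuts on either side of $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
The path $\vV_{B_2}^\dagger\vV_B$ has generator
\begin{align*}
 \vF:=\vV_{B_2}^\dagger(\vK_B-\vK_{B_2})\vV_{B_2}.
\end{align*}
For every block, $\vK$ and $\vG$ agree up to $\CO(z^g)$, and by Fact~\ref{fact:duhamel} so do $\vV$ and $\vU$. Therefore
\begin{align*}
 \vF=\vU_{B_2}^\dagger(\vG_B-\vG_{B_2})\vU_{B_2}+\CO(z^g)=\vG_{B_1}+\CO(z^g),
\end{align*}
where the second equality identifies the generator of $\vU_{B_2}^\dagger\vU_B=\vU_{B_1}$. So $\vK_{B_1}$ is the Taylor polynomial of $\vF$ of degree $g-1$. Fact~\ref{fact:duhamel} and Taylor's theorem now give
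\begin{align}
 \pnorm{\vV_B(1)-\vV_{B_2}(1)\vV_{B_1}(1)}\le\max_{0\le z\le1}\pnorm{\vF(z)-\vK_{B_1}(z)}\le\max_{0\le z\le1}\pnorm{\vF^{(g)}(z)}.\label{eq:taylor}
\end{align}

The derivatives of $\vF$ are $\vF^{(s)}=\vV_{B_2}^\dagger\vD_s\vV_{B_2}$, where $\vD_0=\vK_B-\vK_{B_2}$ and $\vD_{s+1}=\vD_s'-[\vK_{B_2},\vD_s]$. Each $\vD_s$ is a polynomial of the form
\begin{align}
 \vD_s(z)=\sum_{m=s+1}^{(s+1)g}z^{m-s-1}\vD_{s,m},\qquad\vD_{s,m}\in\mu_s\,\CC_m(B),\label{eq:derivatives}
\end{align}
with $\mu_s$ depending only on $s$ and $g$. For $s=0$ this holds with $\mu_0=2$. With out-of-range coefficients set to zero, the recursion reads
\begin{align*}
 \vD_{s+1,m}=(m-s-1)\vD_{s,m}-\sum_{a=1}^g[\vG_{B_2,a},\vD_{s,m-a}].
\end{align*}
This vanishes unless $s+2\le m\le(s+2)g$, and by~\eqref{eq:closure} we may take $\mu_{s+1}=((s+1)g+2^g)\mu_s$.

Finally, apply Lemma~\ref{lem:comm} to~\eqref{eq:derivatives} with $s=g$. For $0\le z\le1$,
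\begin{align*}
 \pnorm{\vF^{(g)}(z)}=\pnorm{\vD_g(z)}\lesssim\sum_{m=g+1}^{g(g+1)}X_Bx_B^{m-1}\lesssim X_Bx_B^g\le X_B^3x^{g-2}.
\end{align*}
The last two steps use $x_B\le x\le1$ and $x_B\le X_B$. Together with~\eqref{eq:taylor}, this proves the lemma.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:step} and~\ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Let $\theta:=Xx^\ell$. By~\eqref{eq:strengths}, it suffices to show $\pnorm{\e^{\ri\vH\tau}-\vS_\ell(\tau)}\lesssim\theta$. If $\theta>1$, this holds because the left side is at most $2$. Suppose then that $\theta\le1$. Since $x\le X$, we also have $x\le1$.

The order condition~\cite{suzuki} states that $\vU(z)=\vS_\ell(z\tau)=\e^{\ri z\tau\vH}+\CO(z^{\ell+1})$. Both sides are power series in $z$, so $\vG(z)=\ri\tau\vH+\CO(z^\ell)$. Hence $\vK(z)-\ri\tau\vH=\sum_{m=\ell+1}^gz^{m-1}\vG_m$, and
\begin{align*}
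 \pnorm{\e^{\ri\vH\tau}-\vS_\ell(\tau)}&\le\pnorm{\e^{\ri\vH\tau}-\vV(1)}+\pnorm{\vV(1)-\vU(1)}\\
 &\le\sum_{m=\ell+1}^g\pnorm{\vG_m}+7\kappa X^3x^{3\ell}\ \lesssim\ \theta+\theta^3\ \le\ 2\theta.
\end{align*}
The second inequality uses Fact~\ref{fact:duhamel} and Proposition~\ref{prop:sew}, with $g-2=3\ell$. The third uses Lemma~\ref{lem:comm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By telescoping and unitary invariance, the error of $r$ steps is at most $r$ times the error of one. Theorem~\ref{thm:step} with $\tau=t/r$ therefore gives~\eqref{eq:main}. Its right side is at most $\epsilon$ when
\begin{align*}
 r\ge\left(\frac{c\,p^{k/2}\Hglob t}{\epsilon}\right)^{1/\ell}p^{(k-1)/2}\Hloc t,
\end{align*}
and multiplying by $\Upsilon\Gamma$ gives~\eqref{eq:gates}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:typical}]
Let $\vO=\e^{\ri\vH t}-\vS_\ell(t/r)^r$. Jensen's inequality for the spectral measure of $\vO^\dagger\vO$ in the state $\ket\psi$ gives
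\begin{align*}
 \BE\norm{\vO\ket\psi}_{\ell_2}^p\le\BE\bra\psi(\vO^\dagger\vO)^{p/2}\ket\psi=\pnorm\vO^p\le(\epsilon/\e)^p.
\end{align*}
By Markov's inequality, the failure probability is at most $\e^{-p}\le\delta$.
\end{proof}

\end{document}
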